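# A Direct Proof of Minimality for Elementary-Triplet Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

A semi-graphoid independence relation can be specified by a basis of elementary triplets, each stating a conditional independence between two single variables. For the relation generated by one triplet $\langle \mathbf A,\mathbf B\mid\mathbf C\rangle$, Bolt and van der Gaag constructed such a basis with $|\mathbf A|\cdot|\mathbf B|$ elements and showed that none is smaller. Their proof of minimality relies on the completeness of a separate calculus for elementary triplets. We give a short, self-contained proof that needs neither this calculus nor its completeness. Minimality follows because no semi-graphoid axiom puts a new pair of variables on opposite sides of a triplet, and the basis comes from two applications of the familiar chain rule. Their lower and upper bounds for arbitrary starting sets follow in the same way.

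**Keywords:** Conditional independence, Semi-graphoid axioms, Elementary triplets, Minimum bases.

## 1. Introduction

Much reasoning about conditional independence can be done without numbers, by means of the four semi-graphoid axioms [2, 5]. A relation closed under these axioms can be exponentially large, so one usually stores only a *basis* from which the rest is derivable. Studený [8] used dominant triplets for this purpose. Peña [6], building on work of Matúš [4], used elementary triplets.

Bolt and van der Gaag [1] asked how few elementary triplets suffice. Their main result [1, Proposition 8] settles the question for the relation generated by a single triplet $\theta=\langle \mathbf A,\mathbf B\mid\mathbf C\rangle$. It has two parts: an explicit set $K_\theta$ of $|\mathbf A|\cdot|\mathbf B|$ elementary triplets is a basis, and no elementary-triplet basis is smaller.

The first part has several proofs. Bolt and van der Gaag use induction on two indices, and Peña [6, Lemma 3] obtains a corresponding statement by permuting variables. The shortest argument applies the chain rule once on each side of $\theta$. This argument is standard, and appears for probabilistic independence in the supplement to a paper of Šimeček [7]. We adopt it here.

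For the second part, the only earlier proof we know is that of [1]. It passes to a second system of rules, acting on elementary triplets alone, and notes that these rules introduce no new pair of variables. To conclude anything about bases, it needs the second system to be *complete*: every elementary triplet derivable from elementary premises by the semi-graphoid axioms must also be derivable without passing through a non-elementary triplet. This fact is used in [1] without proof. It follows from a theorem of Matúš [4, Proposition 1]; see [6, Lemmas 1 and 2].

Our contribution is to eliminate this step. We keep the idea from [1] of counting pairs, but assign pairs to all triplets, elementary or not. Their conservation can then be read off from the original axioms, and one identity between sets replaces both the second system and its completeness theorem. The whole proof consists of Proposition 3, Lemma 5 and Proposition 6, and uses no outside result.

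Section 2 fixes the notation. Section 3 derives the lower bounds, Section 4 proves the main result, and Section 5 treats starting sets of any size. Section 6 concludes.

## 2. Preliminaries

Let $\mathbf V$ be a finite set of variables. A *triplet* $\langle \mathbf X,\mathbf Y\mid\mathbf Z\rangle$ consists of three pairwise disjoint subsets of $\mathbf V$, of which $\mathbf X$ and $\mathbf Y$ are non-empty. It is *elementary* if $|\mathbf X|=|\mathbf Y|=1$. We omit the braces around singletons. For an enumerated set $\mathbf Y=\{Y_1,\dots,Y_r\}$ we write $\mathbf Y_{<k}=\{Y_1,\dots,Y_{k-1}\}$, so that $\mathbf Y_{<1}=\varnothing$.

Apart from symmetry, the axioms all concern the same three triplets

$$
\tau=\langle \mathbf X,\mathbf Y\cup\mathbf W\mid\mathbf Z\rangle,\qquad
\tau'=\langle \mathbf X,\mathbf Y\mid\mathbf Z\rangle,\qquad
\tau''=\langle \mathbf X,\mathbf W\mid\mathbf Y\cup\mathbf Z\rangle, \tag{1}
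$$

where $\mathbf X,\mathbf Y,\mathbf W,\mathbf Z$ are pairwise disjoint and $\mathbf X,\mathbf Y,\mathbf W$ are non-empty.

**Definition 1** *A set $I$ of triplets is a* semi-graphoid independence relation *if it obeys the following rules, the last three for all $\tau,\tau',\tau''$ as in (1):*

- G1: *$\langle \mathbf X,\mathbf Y\mid\mathbf Z\rangle\in I$ implies $\langle \mathbf Y,\mathbf X\mid\mathbf Z\rangle\in I$* (Symmetry)
- G2: *$\tau\in I$ implies $\tau'\in I$* (Decomposition)
- G3: *$\tau\in I$ implies $\tau''\in I$* (Weak Union)
- G4: *$\tau',\tau''\in I$ implies $\tau\in I$* (Contraction)

These are the axioms used in [1], less the instances that merely repeat their premise.

**Definition 2** *The* closure *$\overline J$ of a starting set $J$ of triplets consists of all triplets derivable from $J$ by G1–G4. Equivalently, it is the smallest semi-graphoid independence relation containing $J$. An* elementary-triplet basis *for $\overline J$ is a set $K$ of elementary triplets with $\overline K=\overline J$. It is* minimum *if no such set has fewer elements.*

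## 3. Lower Bounds from the Axioms

To each triplet we assign the unordered pairs of variables that it places on opposite sides:

$$
P(\langle \mathbf X,\mathbf Y\mid\mathbf Z\rangle)=\big\{\{X,Y\} : X\in\mathbf X,\ Y\in\mathbf Y\big\}.
$$

For a set $J$ of triplets, $P(J)$ denotes the union of the sets $P(\theta)$ with $\theta\in J$.

**Proposition 3** *For any set $J$ of triplets, $P(\overline J)=P(J)$, and every elementary-triplet basis $K$ for $\overline J$ has at least $|P(J)|$ elements.*

**Proof** Symmetry leaves $P$ unchanged, and the triplets in (1) satisfy

$$
P(\tau)=P(\tau')\cup P(\tau''). \tag{2}
$$

So in each of G1–G4, every pair of the conclusion is a pair of some premise. Hence taking the closure of a set of triplets does not change its pairs. An elementary triplet has exactly one pair, and therefore

$$
|K|\ \ge\ |P(K)|=|P(\overline K)|=|P(\overline J)|=|P(J)|. \qquad ∎
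$$

The bound in [1, Proposition 4] counts the pairs of the elementary triplets in $\overline J$. These all belong to $P(\overline J)$, so that bound follows.

The conservation of pairs has classical counterparts, although the proof does not use them. The triplets that lack a given pair are the separation statements of the graph with that pair as its only edge, and graph separation is well known to obey G1–G4 [5]. Also, (2) is a set-valued version of the additivity of semi-elementary imsets; see [9] and [3, Equation (10)].

The second lower bound of [1] is not needed for the main result, but it yields to the same argument. In analogy with the grading of elementary imsets by level [9], put

$$
L(\langle \mathbf X,\mathbf Y\mid\mathbf Z\rangle)=\big\{t\in\mathbb Z : |\mathbf Z|\le t\le|\mathbf X|+|\mathbf Y|+|\mathbf Z|-2\big\},
$$

and again extend to sets of triplets by taking unions.

**Proposition 4** *For any set $J$ of triplets, $L(\overline J)=L(J)$, and every elementary-triplet basis for $\overline J$ has at least $|L(J)|$ elements.*

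**Proof** Let $x,y,w,z$ be the sizes of $\mathbf X,\mathbf Y,\mathbf W,\mathbf Z$ in (1). Then $L(\tau')$ and $L(\tau'')$ are the integer intervals $[z,\ x+y+z-2]$ and $[y+z,\ x+y+w+z-2]$. Since $x\ge1$ there is no gap between them, so their union is $L(\tau)$. Symmetry leaves $L$ unchanged, and $L$ assigns exactly one number to an elementary triplet. The proof of Proposition 3 thus applies with $L$ in place of $P$. ∎

The number assigned to an elementary triplet is the size of its conditioning set. Every such size occurring in $\overline J$ is therefore counted, which gives [1, Proposition 5].

## 4. A Minimum Basis for a Single Triplet

We now show that the bound of Proposition 3 is attained when the starting set has one element. Lemma 5 is the chain rule. We state it with the two sides exchanged, so that applying it twice splits first one side of a triplet and then the other.

**Lemma 5** *Let $I$ be a semi-graphoid independence relation, and let $\langle \mathbf X,\mathbf Y\mid\mathbf Z\rangle$ be a triplet with $\mathbf Y=\{Y_1,\dots,Y_r\}$. Then*

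$$
\langle \mathbf X,\mathbf Y\mid\mathbf Z\rangle\in I
\iff
\langle Y_k,\mathbf X\mid\mathbf Y_{<k}\cup\mathbf Z\rangle\in I\ \text{ for all } k=1,\dots,r.
$$

**Proof** For $r=1$ this is G1. For $r>1$, rules G2–G4 say that the left-hand side holds exactly when $I$ contains both $\langle \mathbf X,\mathbf Y_{<r}\mid\mathbf Z\rangle$ and $\langle \mathbf X,Y_r\mid\mathbf Y_{<r}\cup\mathbf Z\rangle$. Apply induction on $r$ to the first of these and G1 to the second. ∎

We can now prove the main result of Bolt and van der Gaag [1, Proposition 8].

**Proposition 6** *Let $\theta=\langle \mathbf A,\mathbf B\mid\mathbf C\rangle$ be any triplet, with $\mathbf A=\{A_1,\dots,A_n\}$ and $\mathbf B=\{B_1,\dots,B_m\}$ enumerated in any order. Then the $n\cdot m$ triplets of*

$$
K_\theta=\big\{\langle A_i,B_j\mid\mathbf A_{<i}\cup\mathbf B_{<j}\cup\mathbf C\rangle : 1\le i\le n,\ 1\le j\le m\big\}
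$$

*form a minimum elementary-triplet basis for the closure of $\{\theta\}$.*

**Proof** For every semi-graphoid independence relation $I$, two applications of Lemma 5 give

$$
\begin{aligned}
\theta\in I
&\iff \langle B_j,\mathbf A\mid\mathbf B_{<j}\cup\mathbf C\rangle\in I &&\text{for all } j\\
&\iff \langle A_i,B_j\mid\mathbf A_{<i}\cup\mathbf B_{<j}\cup\mathbf C\rangle\in I &&\text{for all } i,j.
\end{aligned}
$$

Thus $\{\theta\}$ and $K_\theta$ lie in the same relations, and so have the same closure. Since $|P(\theta)|=n\cdot m$, Proposition 3 shows that no elementary-triplet basis is smaller. ∎

**Example 1** *Take $\theta=\langle\{1,2\},\{3,4\}\mid\varnothing\rangle$, as in [1, Example 2]. The first application of Lemma 5 gives $\langle 3,\{1,2\}\mid\varnothing\rangle$ and $\langle 4,\{1,2\}\mid 3\rangle$. The second gives*

$$
\langle 1,3\mid\varnothing\rangle,\quad \langle 2,3\mid 1\rangle,\quad \langle 1,4\mid 3\rangle,\quad \langle 2,4\mid\{1,3\}\rangle.
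$$

*Any three elementary triplets miss one of the pairs $\{1,3\},\{2,3\},\{1,4\},\{2,4\}$. Everything derived from them misses the same pair, so they cannot generate $\theta$.* □

## 5. Bases for Arbitrary Starting Sets

Applying the construction to each member of a starting set gives the upper bound of [1, Corollary 9]. Proposition 3 supplies a sufficient condition for this bound to be exact.

**Corollary 7** *Let $J=\{\theta_1,\dots,\theta_k\}$ with $\theta_i=\langle \mathbf A_i,\mathbf B_i\mid\mathbf C_i\rangle$. Then $K=K_{\theta_1}\cup\dots\cup K_{\theta_k}$ is an elementary-triplet basis for $\overline J$ with at most $\sum_i|\mathbf A_i|\cdot|\mathbf B_i|$ elements. If the sets $P(\theta_i)$ are pairwise disjoint, then $K$ has exactly this size and is minimum.*

**Proof** By Proposition 6, a semi-graphoid independence relation contains $J$ exactly when it contains $K$. Hence $\overline K=\overline J$, and $|K|\le\sum_i|K_{\theta_i}|=\sum_i|\mathbf A_i|\cdot|\mathbf B_i|$. If the sets $P(\theta_i)$ are pairwise disjoint, this sum equals $|P(J)|$, the lower bound of Proposition 3. ∎

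Without the disjointness condition, $K$ need not be minimum.

**Example 2** *For $J=\{\langle 1,\{2,3\}\mid\varnothing\rangle,\ \langle 1,3\mid\varnothing\rangle\}$, with the variables in increasing order, the construction returns $\langle 1,2\mid\varnothing\rangle$, $\langle 1,3\mid 2\rangle$ and $\langle 1,3\mid\varnothing\rangle$. The second member of $J$ follows from the first by G2, so by Proposition 6 a minimum elementary-triplet basis has only two elements.* □

## 6. Conclusions and Further Questions

We have proved directly from the semi-graphoid axioms that $K_\theta$ is a minimum elementary-triplet basis for the closure of a single triplet $\theta$. The axioms create no new pair of variables, so each pair of $\theta$ needs an elementary triplet of its own, and the chain rule shows that one per pair is enough. No calculus of elementary triplets is involved.

For starting sets whose triplets share pairs, our arguments give bounds but do not determine the minimum size in general. It would be interesting to know whether other assignments satisfying (2), more sensitive to the conditioning sets than $P$ and $L$, can narrow the gap.
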